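# The Efficiency Bound for Collaborative Causal Inference with Proportionally Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site studies reweight each site toward a target population, often with an exponential tilting model. Classical efficiency theory assumes that these models can be estimated consistently. This fails when the number of covariates $d$ is comparable to the local sample size $n$.

We determine the exact efficiency bound for the average treatment effect in this regime. The result holds at every limiting ratio $d/n$, for every well-conditioned log-concave target, and with unrestricted outcome regressions. The bound is the classical one with each site's propensity score multiplied by an independent mean-one lognormal variable of log-variance $d/n$. It applies to all estimators based on the pooled records, and collaborative weighting attains it after the sites exchange their covariate means. We also find the exact bound for meta-analysis. With equal sample sizes, meta-analysis pays a factor $e^{d/n}$ over the classical bound however many sites participate, while the factor for collaboration among $K$ comparable sites is $1+O(1/K)$.

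## 1 Introduction

Medical centers often wish to estimate a common average treatment effect (ATE) without sharing records. Meta-analysis averages estimates computed separately at each site. Guo, Karimireddy and Jordan (2024) proposed instead to add up the sites' propensity models and weight every observation by the inverse of the sum. With known propensity scores, this collaborative (CLB) estimator is at least as precise as meta-analysis. Their theory for estimated scores needs the fitted models to converge.

What is the best possible precision when those models cannot be learned? A center with a few hundred patients may record a few hundred covariates. Its fitted propensity score is then wrong by a random factor that does not approach one. Existing theory does not say how much information is lost, or whether collaboration can recover it.

We answer both questions. Consider one treatment arm. Let $p_k$ be the propensity score of site $k$, let $n_k$ be its sample size, and let $\sigma^2$ be the conditional outcome variance. Put $\kappa_k=d/n_k$. The optimal asymptotic variances are

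$$
\text{known scores: } \mathbb E\frac{\sigma^2(X)}{\sum_k p_k(X)},\qquad
\text{meta-analysis: } \mathbb E\frac{\sigma^2(X)}{\sum_k p_k(X)e^{-\kappa_k}}, \tag{1}
$$

$$
\text{all estimators: } \mathbb E\frac{\sigma^2(X)}{\sum_k p_k(X)\,e^{\sqrt{\kappa_k}\,\xi_k-\kappa_k/2}}. \tag{2}
$$

Here $X$ follows the target distribution and the $\xi_k$ are independent standard normals. The first expression is classical. This paper proves the other two, with matching upper and lower bounds.

There are three consequences. First, the classical bound is unattainable in this regime, even with pooled records. Second, the CLB estimator attains (2) if its propensity models are fitted in sample and its outcome model is consistent at any rate. Third, collaboration beats meta-analysis even when all sites have the same distribution, because it averages the errors of the fitted scores before inverting them.

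## 2 Problem Setup

There are sites $k\in[K]$ and arms $z\in\{0,1\}$. Group $(k,z)$ contains $n_{kz}$ i.i.d. observations $(X,Y)\in\mathbb R^d\times[-1,1]$, and the groups are independent. This is the sampling-selecting framework of Guo et al. (2024), conditional on the group sizes. Write $Z_i$ for the arm of observation $i$, $\mathcal D^{(k)}$ for the data of site $k$, and

$$N=\sum_{k,z}n_{kz},\qquad \pi_{kz}=n_{kz}/N,\qquad \kappa_{kz}=d/n_{kz}.$$

The target covariate distribution is $Q$, and $Qf=\int f\,dQ$. We treat $Q$ as known until Section 4.3, where it is replaced by a census sample.

**Assumption 1 (Homogeneity and unconfoundedness).** At every site, the law of $Y$ given $X=x$ in arm $z$ equals the target conditional law $F_z(\cdot\mid x)$ of the potential outcome $Y(z)$.

Let $m_z(x)$ and $\sigma_z^2(x)$ be its mean and variance. The estimand is $\tau=Q(m_1-m_0)$. No smoothness or sparsity is imposed.

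**Assumption 2 (Exponential tilting).** The covariates of group $(k,z)$ have law $P_{\theta_{kz}}$, with $\theta_{kz}$ unknown and $|\theta_{kz}|\le R$, where

$$\frac{dP_\theta}{dQ}(x)=r_\theta(x)=e^{\theta\cdot x-A(\theta)},\qquad A(\theta)=\log\int e^{\theta\cdot x}\,dQ(x).$$

**Assumption 3 (Well-conditioned target).** $Q$ has density $q=e^{-U}$ with $U\in C^2$ and $L^{-1}I\preceq\nabla^2U\preceq LI$.

**Assumption 4 (Proportional dimension).** As $N\to\infty$, the constants $K,L,R$ are fixed and each $\kappa_{kz}$ has a limit in $(0,\infty)$.

The covariates may be dependent and non-Gaussian, and $d$ may exceed $N$. All distributions may change with $N$. The letters $c,C$ denote positive constants that do not depend on $N$.

Up to a common factor, the propensity score of group $(k,z)$ is $p_{kz}=\pi_{kz}r_{\theta_{kz}}$. Let $p_z=\sum_kp_{kz}$. Let $W_{kz}=\exp(\sqrt{\kappa_{kz}}\,\xi_{kz}-\kappa_{kz}/2)$, where the $\xi_{kz}$ are i.i.d. standard normal and independent of $X\sim Q$. Define

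$$
V^{\rm or}_N=\sum_z\mathbb E\frac{\sigma_z^2(X)}{p_z(X)},\quad
V^{\rm clb}_N=\sum_z\mathbb E\frac{\sigma_z^2(X)}{\sum_kp_{kz}(X)W_{kz}},\quad
V^{\rm meta}_N=\sum_z\mathbb E\frac{\sigma_z^2(X)}{\sum_kp_{kz}(X)e^{-\kappa_{kz}}}.
$$

### 2.1 Related Work

The classical efficiency bound is due to Hahn (1998); see Dahabreh et al. (2023) for multiple studies. Lin and Zeng (2010) show that meta-analysis loses no efficiency in regular models of fixed dimension. Han, Shen and Zubizarreta (2023) use exponential tilting in federated causal inference. Guo et al. (2024) and Khellaf, Bellet and Josse (2025) aggregate local propensity models. With known densities, the resulting weights are the balance heuristic of Veach and Guibas (1995).

For growing dimension, Su et al. (2023) obtain root-$n$ inference from debiased weighting when $n\gtrsim d^{3/2}$. Adil and Błasiok (2025) obtain error of order $\sqrt{d/n}$ for bounded outcomes under Gaussian mean shift. In the proportional regime, Yadlowsky (2022) and Jiang et al. (2025) compute the variance inflation of particular estimators. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) construct consistent or root-$n$ estimators. These four papers use linear or generalized linear outcome models. We are not aware of a published efficiency bound for the ATE in the proportional regime.

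Our proofs use several earlier ideas. Weighting conditionally on a sufficient statistic is due to Rosenbaum (1987). Lemma A.2 is a high-dimensional counterpart of the conditional limit theorem of Diaconis and Freedman (1988). Lemma A.3 uses the pair operator of Carlen, Carvalho and Loss (2003), for which Caputo (2003) has a related one-dimensional estimate. Priors that link the outcome to the propensity score appear in Robins and Ritov (1997), and Lemma A.6 uses Stein's method in the manner of Chatterjee (2010).

## 3 The Efficiency Bounds

Fix a sequence of models $(\theta^0,F^0)$ along which $V_N^{\rm clb}\to V^{\rm clb}$ and $V_N^{\rm meta}\to V^{\rm meta}$. For $\delta\in(0,1]$ and $H>0$, let $\mathcal M(\delta,H)$ consist of the models with

$$\max_{k,z}|\theta_{kz}-\theta^0_{kz}|\le\delta,\qquad \sup_{x,y,z}\left|\frac{dF_z(\cdot\mid x)}{dF_z^0(\cdot\mid x)}(y)-1\right|\le \frac H{\sqrt N}.$$

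These models satisfy Assumption 2 with $R+1$ in place of $R$. Define

$$\mathcal R_N(\hat\tau;\delta,H)=\sup_{\mathcal M(\delta,H)}N\,\mathbb E(\hat\tau-\tau)^2.$$

Estimators may depend on $Q$, $\theta^0$ and $F^0$.

### 3.1 Meta-analysis

Call an estimator *additive* if $\hat\tau=\sum_kG_k(\mathcal D^{(k)})$ for some measurable functions $G_k$. This includes every fixed-weight average of local estimates. It also allows the sites to divide the covariate space among themselves in advance.

**Theorem 1 (Bound for meta-analysis).** Under Assumptions 1–4, every additive estimator whose bias is $o(N^{-1/2})$ uniformly on $\mathcal M(\delta,H)$ satisfies

$$\liminf_N\mathcal R_N(\hat\tau;\delta,H)\ge V^{\rm meta}.$$

There is such an estimator with $\limsup_N\mathcal R_N(\hat\tau;\delta,H)\le V^{\rm meta}+C\delta$, where $C$ does not depend on $\delta$ or $H$.

If all groups have size $n$, then $V_N^{\rm meta}=e^{d/n}V_N^{\rm or}$ for every $K$.

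### 3.2 Arbitrary estimators

**Theorem 2 (Efficiency bound).** Under Assumptions 1–4, for every $\delta\in(0,1]$,

$$
V^{\rm clb}\le\lim_{H\to\infty}\liminf_N\inf_{\hat\tau}\mathcal R_N(\hat\tau;\delta,H)
\le\lim_{H\to\infty}\limsup_N\inf_{\hat\tau}\mathcal R_N(\hat\tau;\delta,H)\le V^{\rm clb}+C\delta.
$$

The infimum is over all estimators based on the pooled records, biased or not. The constant $C$ does not depend on $\delta$.

The radius $\delta$ is arbitrarily small but does not shrink with $N$, reflecting the fact that the tilts cannot be estimated consistently. The three variances satisfy

$$V_N^{\rm or}\le V_N^{\rm clb}\le V_N^{\rm meta}.$$

The first inequality is Jensen's. For the second, Cauchy–Schwarz gives $1/\sum_kp_kW_k\le\sum_k\eta_k^2/(p_kW_k)$ whenever $\sum_k\eta_k=1$. Take $\eta_k\propto p_ke^{-\kappa_k}$ and use $\mathbb EW_k^{-1}=e^{\kappa_k}$. Both inequalities are strict if $K\ge2$ and $V_N^{\rm or}>0$.

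To see where the lognormal factors come from, fix a typical $x$. The data reveal $\theta_{kz}\cdot x$ only up to Gaussian noise of variance $\kappa_{kz}$. The outcome regression may be any function of these unobserved projections. A good estimator must balance all such functions, and the proof shows that the cheapest way to do so is to invert the sum of the noisy scores.

## 4 Attaining the Bound

### 4.1 With an outcome model

Each group publishes its size and its covariate mean $\bar X_{kz}$. The maximum likelihood estimate $\hat\theta_{kz}$ solves $\nabla A(\hat\theta_{kz})=\bar X_{kz}$. Every site can then compute $\hat p_z=\sum_k\pi_{kz}r_{\hat\theta_{kz}}$.

Let $\hat m_z$ be $[-1,1]$-valued outcome models independent of the $N$ observations. They may be trained, for example, on a vanishing fraction of the records set aside beforehand. Set

$$
\hat\tau_{\rm clb}=Q(\hat m_1-\hat m_0)+\frac1N\sum_i(2Z_i-1)\frac{Y_i-\hat m_{Z_i}(X_i)}{\hat p_{Z_i}(X_i)},\qquad
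\hat V=\frac1N\sum_i\frac{(Y_i-\hat m_{Z_i}(X_i))^2}{\hat p_{Z_i}(X_i)^2}.
$$

This is the unnormalized CLB-AIPW estimator of Guo et al. (2024), with the propensity models fitted on the observations that they weight.

**Theorem 3 (Efficiency of collaborative weighting).** Under Assumptions 1–4, $N\,\mathbb E(\hat\tau_{\rm clb}-\tau)^2=O(1)$. If $\sum_z\mathbb E\,Q(\hat m_z-m_z)^2\to0$, then

$$N\,\mathbb E(\hat\tau_{\rm clb}-\tau)^2-V_N^{\rm clb}\to0,\qquad \hat V-V_N^{\rm clb}\to0\text{ in probability}.$$

If also $\liminf V_N^{\rm clb}>0$, then $\sqrt{N/\hat V}\,(\hat\tau_{\rm clb}-\tau)\Rightarrow\mathcal N(0,1)$.

In-sample fitting matters. The fitted model is far from the true covariate law, but it is within $O(N^{-1/2})$ of the law of one observation *given its group mean*.

### 4.2 Without an outcome model

Let $c_{kz}$ be the density of one covariate vector of group $(k,z)$ given $\bar X_{kz}$. By sufficiency, it does not depend on $\theta_{kz}$. Put

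$$p_z^c=\sum_k\pi_{kz}\frac{c_{kz}}q,\qquad \hat\tau_c=\frac1N\sum_i\frac{(2Z_i-1)Y_i}{p^c_{Z_i}(X_i)}.$$

**Theorem 4 (Exact minimax risk).** Let $R>0$, and let $V_N^*$ be the supremum of $V_N^{\rm clb}$ over $|\theta_{kz}|\le R$ with $\sigma_0^2=\sigma_1^2\equiv1$. Under Assumptions 1–4,

$$\inf_{\hat\tau}\sup_{\theta,F}N\,\mathbb E(\hat\tau-\tau)^2=V_N^*+o(1),$$

where $F$ ranges over all conditional laws on $[-1,1]$. The estimator $\hat\tau_c$ is exactly unbiased and attains this risk.

### 4.3 With a finite census

Suppose $Q$ is unknown and an independent sample of $N_t$ covariate vectors from $Q$ is public. Define $\tilde\tau_{\rm clb}$ by replacing $Q$ with the empirical distribution of this sample, both in $A$ and in the estimator.

**Proposition 1.** Under Assumptions 1–4, if the outcome models are consistent as in Theorem 3 and $N_t\ge N^2$, then $\sqrt N(\tilde\tau_{\rm clb}-\hat\tau_{\rm clb})\to0$ in probability.

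The lower bound in Theorem 2 still applies, since an analyst who knows $Q$ can simulate the census.

## 5 How Many Sites Are Needed?

Consider $Q=\mathcal N(0,I)$, equal group sizes with $d/n=\kappa$, and constant outcome variance $\sigma^2$. Suppose the tilts within each arm are orthogonal, and each group has Kullback–Leibler divergence $D=|\theta_{kz}|^2/2$ from the target. Define

$$\Phi_K(v)=\mathbb E\Big(\frac1K\sum_{k=1}^Ke^{\sqrt v\,\xi_k-v/2}\Big)^{-1}.$$

A randomized trial of size $N$ on the target has bound $4\sigma^2$. Relative to this, the variances are:

| Procedure | Relative variance |
|---|---|
| Known propensity scores | $\Phi_K(2D)$ |
| Collaborative weighting (optimal) | $\Phi_K(2D+\kappa)$ |
| Best additive estimator | $e^\kappa\,\Phi_K(2D)$ |
| Average of efficient local estimates | $e^{2D+\kappa}$ |

Thus estimating the scores costs exactly as much as an additional $d/(2n)$ of divergence at every site.

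**Proposition 2.** (a) In the general model, let $w_{kz}=p_{kz}/p_z$. For a constant $C$ depending only on $\max_{k,z}\kappa_{kz}$,

$$V_N^{\rm clb}-V_N^{\rm or}\le C\sum_zQ\Big[\frac{\sigma_z^2}{p_z}\sum_kw_{kz}^2\Big].$$

(b) As $K\to\infty$, $\Phi_K(2a\log K)\to1$ for $0<a<1$, and $\Phi_K(2a\log K)=K^{(\sqrt a-1)^2+o(1)}$ for $a>1$.

For identical sites, (a) gives $V_N^{\rm clb}/V_N^{\rm or}=1+O(1/K)$. Part (b) is the transition of Derrida's (1981) random energy model, for a negative moment. Taking $N\to\infty$ and then $K\to\infty$, collaboration in this example matches a trial on the target below the threshold

$$D+\frac d{2n}=\log K.$$

Above the threshold, the optimal variance grows as a power of $K$.

## 6 Conclusion

With proportionally many covariates, the efficiency bound for the ATE is (2), and collaborative weighting attains it from shared covariate means. Meta-analysis has the larger bound in (1).

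The results assume correctly specified tilts of a log-concave target, so they do not cover discrete covariates or sites with disjoint supports. The efficiency bound for a census of size comparable to $N$, and joint limits in $K$ and $N$, are not settled here.

## A Proofs

### A.1 Preliminaries

Translate the covariates so that $Q$ has mean zero. All statements are for sufficiently large $N$. Each limit holds along every admissible sequence of models, and hence uniformly.

Call a law *$B$-log-concave* if it has density $e^{-G}$ on a Euclidean space or an affine subspace, with $G-|\cdot|^2/(2B)$ convex. Convolution adds the constants $B$ (Brascamp and Lieb, 1976). Such a law $P$ satisfies the Poincaré, log-Sobolev and exponential inequalities (Brascamp and Lieb, 1976; Bakry and Émery, 1985; Bobkov and Götze, 1999):

$$
\operatorname{Var}f\le B\,\mathbb E|\nabla f|^2,\qquad
{\rm KL}(P'\|P)\le\frac B2\,\mathbb E_{P'}\Big|\nabla\log\frac{dP'}{dP}\Big|^2,\qquad
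\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{B|\nabla f|^2}. \tag{3}
$$

It is sub-Gaussian with variance proxy $B$. On $\mathbb R^d$ this gives $\mathbb Ee^{\lambda|X-\mathbb EX|^2}\le(1-2\lambda B)^{-d/2}$ for $0\le\lambda<1/(2B)$.

Let $\psi_1,\psi_2,\psi_3$ be centered $\Lambda$-Lipschitz maps into $\mathbb R^d$. The Poincaré inequality gives $\operatorname{Cov}\psi_j\preceq B\Lambda^2I$. Applying it again, and then Cauchy–Schwarz, gives

$$
\operatorname{Var}(\psi_1^\top M\psi_2)\le4(B\Lambda^2)^2\|M\|_F^2,\qquad
\big\|\mathbb E[(v\cdot\psi_3)\psi_1\psi_2^\top]\big\|_F\le2(B\Lambda^2)^{3/2}|v|. \tag{4}
$$

Write $\mu_\theta=\nabla A(\theta)$ and $\Sigma_\theta=\nabla^2A(\theta)$. Every $P_\theta$ is $L$-log-concave. The Poincaré and Cramér–Rao inequalities give $L^{-1}I\preceq\Sigma_\theta\preceq LI$. Thus $\nabla A$ is a bijection with an $L$-Lipschitz inverse. By (4),

$$\|\nabla^3A(\theta)[v]\|_F\le C|v|,\qquad \|\Sigma_{\theta+b}-\Sigma_\theta\|_F\le C|b|. \tag{5}$$

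For real $j$, we have $Qr_\theta^j\le e^{C_j|\theta|^2}$. A group mean is $(L/n)$-log-concave, and $|\hat\theta-\theta|\le L|\bar X-\mu_\theta|$. Since $d/n$ is bounded,

$$\mathbb Ee^{j|\hat\theta|^2}\le C_j,\qquad \mathbb E\,Qr_{\hat\theta}^j\le C_j. \tag{6}$$

Finally, put $\ell_\theta(x)=(x-\mu_\theta)^\top\Sigma_\theta^{-1}(x-\mu_\theta)/d$. Under $P_\theta$ it has mean one and, by (4), variance $O(1/d)$. Ratios of bounded tilts have bounded moments. So $\ell_\theta(X)\to1$ in probability under $P_{\theta'}$ whenever $\theta$ and $\theta'$ are bounded.

**Lemma A.1.** Write the $m$-fold convolution of $q$ as $q^{*m}=e^{-U_m}$. Then $U_m$ is convex and $\nabla U_m$ is $(L/m)$-Lipschitz. For $m\ge3$, $\nabla^2U_m$ is $Cm^{-3/2}$-Lipschitz in Frobenius norm.

*Proof.* The density $q^{*m}$ is $Lm$-log-concave, and

$$q^{*m}(t)\propto\int_{\sum y_i=0}\prod_iq(y_i+t/m)\,dy.$$

Each integrand, multiplied by $e^{L|t|^2/(2m)}$, is log-convex in $t$. Integration preserves log-convexity, so $\nabla^2U_m\preceq(L/m)I$.

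Split $m=m_1+m_2+m_3$ with each $m_j\ge m/5$. Then

$$q^{*m}(t+y_1+y_2+y_3)\propto\int_{s_1+s_2+s_3=t}\prod_je^{-U_{m_j}(s_j+y_j)}\,ds.$$

Differentiate the logarithm once in each $y_j$ at zero. This shows that $\nabla^3U_m(t)$ is the joint third cumulant of the vectors $\nabla U_{m_j}(s_j)$ under an $Lm$-log-concave law. Apply (4) with $B=Lm$ and $\Lambda=5L/m$. ∎

For the next two lemmas, take one group of size $n$ with covariate sum $T$. Given $T=t$, each observation has density

$$c_t(x)\propto q(x)e^{-U_{n-1}(t-x)}.$$

This law is $L$-log-concave with mean $\bar x=t/n$. Let $\nabla A(\hat\theta)=\bar x$ and $\rho=c_t/(r_{\hat\theta}q)$.

**Lemma A.2.** For every $j\ge1$, uniformly in $t$, $\|\rho^{\pm1}-1\|_{L^j(P_{\hat\theta})}\le C_jn^{-1/2}$.

*Proof.* Put $a=\nabla U_{n-1}(t-\bar x)$. By Lemma A.1,

$$\Big|\nabla\log\frac{c_t}{r_aq}(x)\Big|\le\frac{L|x-\bar x|}{n-1}.$$

The log-Sobolev inequality gives ${\rm KL}(c_t\|P_a)\le Cd/n^2$. Since $c_t$ and $P_{\hat\theta}$ have the same mean,

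$${\rm KL}(c_t\|P_a)={\rm KL}(c_t\|P_{\hat\theta})+{\rm KL}(P_{\hat\theta}\|P_a)\ge\frac{|a-\hat\theta|^2}{2L}.$$

Hence $f=\log\rho$ satisfies $|\nabla f(x)|\le C(\sqrt d+|x-\bar x|)/n$.

Under $P_{\hat\theta}$, the last inequality in (3) now gives $\mathbb Ee^{\pm\sqrt n(f-\mathbb Ef)}\le C$. Therefore $\|e^{\pm(f-\mathbb Ef)}-1\|_j\le C_jn^{-1/2}$. Since $\mathbb Ee^f=1$, we also have $e^{-\mathbb Ef}=\mathbb Ee^{f-\mathbb Ef}=1+O(n^{-1/2})$. ∎

**Lemma A.3.** For every $t$ and every $g\in L^2(c_t)$,

$$\operatorname{Var}\Big(\sum_ig(X_i)\,\Big|\,T=t\Big)\le(1+Cn^{-1/2})\,n\operatorname{Var}_{c_t}g.$$

*Proof.* The operator $\Gamma g(x)=\mathbb E[g(X_2)\mid X_1=x,T=t]$ is a self-adjoint contraction on $L^2(c_t)$. For centered $g$, the variance equals $n\|g\|^2+n(n-1)\langle g,\Gamma g\rangle$. On centered affine functions, $\Gamma$ is multiplication by $-1/(n-1)$. It therefore suffices to show that $\Gamma g$ lies within $Cn^{-3/2}\|g\|$ of the affine functions. By density, we may take $g$ bounded.

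Given $X_1=x$, the density of $X_2$ is proportional to $q(y)e^{-U_{n-2}(t-x-y)}$, which is $L$-log-concave. Let $\psi$ be $\nabla U_{n-2}(t-x-X_2)$ centered under this law. Differentiating twice gives

$$\nabla^2\Gamma g(x)=\operatorname{Cov}\big(g(X_2),\ \psi\psi^\top-\nabla^2U_{n-2}(t-x-X_2)\ \big|\ X_1=x,T=t\big).$$

Fix $M$ with $\|M\|_F=1$. By (4), $\psi^\top M\psi$ has conditional variance at most $Cn^{-4}$. By Lemma A.1 and (3), $\langle M,\nabla^2U_{n-2}(t-x-X_2)\rangle$ has conditional variance at most $Cn^{-3}$. Thus $\mathbb E_{c_t}\|\nabla^2\Gamma g\|_F^2\le Cn^{-3}\|g\|^2$.

Two applications of the Poincaré inequality bound the squared distance from $\Gamma g$ to the affine functions by $L^2$ times this quantity. ∎

**Lemma A.4.** Fix $\theta$ and put $\omega(b)=\mu_{\theta+b}-\mu_\theta-\Sigma_\theta b$. If a random vector $b$ has mean zero and Poincaré constant at most $C/d$, then

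$$\mathbb E|\omega(b)|^2\le C'/d,\qquad A(\theta+b)-A(\theta)-b\cdot\mu_\theta=\tfrac12\mathbb E[b^\top\Sigma_\theta b]+o_P(1).$$

*Proof.* We have $\mathbb E|b|^2\le C$. The Jacobian of $\omega$ is $\Sigma_{\theta+b}-\Sigma_\theta$, so (5) and the Poincaré inequality give $\mathbb E|\omega-\mathbb E\omega|^2=O(1/d)$.

For a unit vector $v$,

$$v\cdot\mathbb E\omega=\int_0^1\mathbb E\big[b\cdot(\Sigma_{\theta+sb}v-\mathbb E\Sigma_{\theta+sb}v)\big]\,ds.$$

By (5), the map $b\mapsto\Sigma_{\theta+sb}v$ has a Jacobian of bounded Frobenius norm. Its total variance is therefore $O(1/d)$, and Cauchy–Schwarz gives $|\mathbb E\omega|=O(d^{-1/2})$.

The left side of the second claim equals $\frac12b^\top\Sigma_\theta b+\int_0^1b\cdot\omega(sb)\,ds$. The first term has variance $O(1/d)$. The second has $L^1$ norm $O(d^{-1/2})$ by the first claim. ∎

From now on we drop $z$ when treating one arm.

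**Lemma A.5.** For uniformly bounded measurable $\varphi$,

$$Q[\varphi/\hat p]-\mathbb E\frac{\varphi(X)}{\sum_kp_k(X)W_k}\to0\quad\text{in }L^2.$$

*Proof.* For one group, put $b=\Sigma_\theta^{-1}(\bar X-\mu_\theta)$. Lemma A.4 applies, with $\mathbb Eb^\top\Sigma_\theta b=\kappa$. Since $\mu_{\theta+b}-\bar X=\omega(b)$, we have $|\hat\theta-\theta-b|\le L|\omega(b)|=o_P(1)$. For an independent $X\sim Q$, it follows that

$$\log\frac{r_{\hat\theta}(X)}{r_\theta(X)}=b\cdot(X-\mu_\theta)-\frac\kappa2+o_P(1).$$

Given $X$, the first term on the right is a centered i.i.d. average with variance $\kappa\ell_\theta(X)$. Its summands have bounded standardized third moments. These averages are conditionally independent across groups. The Berry–Esseen theorem, with uniform integrability from (6), gives convergence of the mean.

The gradient of $Q[\varphi/\hat p]$ in $\bar X_k$ has norm at most

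$$C\sup_{|v|=1}\int\frac{|v\cdot(x-\bar X_k)|}{\hat p(x)}\,dQ(x),$$

which is bounded in $L^2$ by (6). The Poincaré inequality for the group means gives variance $O(1/N)$. ∎

### A.2 Proof of the lower bounds in Theorems 1 and 2

**The prior.** Let $\mu_k,\Sigma_k,\ell_k,\omega_k$ refer to $\theta_k^0$, and put $\gamma=\delta^2/(2L)$. Independently across groups, draw

$$\theta_k=\theta_k^0+a_k,\qquad a_k\sim\mathcal N(0,\gamma\Sigma_k^{-1}/d).$$

Define the unobserved projection and its observed counterpart:

$$u_k(x)=a_k\cdot(x-\mu_k),\qquad s_k(x)=(x-\mu_k)^\top\Sigma_k^{-1}(\bar X_k-\mu_k).$$

We compare them with a $K$-dimensional Gaussian model, in which $\kappa_k$ denotes its limit. Let $u^*\sim\mathcal N(0,\gamma I)$ be independent of $\xi$, and set

$$S_k=u_k^*+\sqrt{\kappa_k}\,\xi_k,\qquad \nu_k=\gamma+\kappa_k,\qquad \lambda_k=\gamma/\nu_k,\qquad W_k'=e^{S_k-\nu_k/2}.$$

Given $S$, the $u_k^*$ are independent with laws $\mathcal N(\lambda_kS_k,\lambda_k\kappa_k)$. Put $\mathcal Th(s)=\mathbb E[h(u^*)\mid S=s]$.

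The operator $\mathcal T$ is an $L^4$ contraction. It maps the polynomials onto the polynomials, because it is triangular on monomials with nonzero diagonal. Both the polynomials and $C_c^\infty$ are dense in Gaussian $L^4$. Hence

$$\mathcal T(C_c^\infty)\text{ is dense in }L^4(\text{law of }S). \tag{7}$$

Call $h(x,u)$ *regular* if it is measurable, bounded, and Lipschitz in $u$, uniformly in $x$ and $N$. The operator $\mathcal T$ acts on its second argument. Let $\mathbf X$ denote all observed covariates.

**Lemma A.6.** Let $X_i$ be an observation from site $k$.

(a) Given $\mathbf X$, the variables $u_j(X_i)$, $j\in[K]$, are independent. The Wasserstein-1 distance from the conditional law of $u_j(X_i)$ to $\mathcal N(\lambda_js_j(X_i),\lambda_j\kappa_j)$ tends to zero in probability.

(b) For regular $\psi$, and $X\sim Q$ independent of $S$,

$$\mathbb E\,\psi(X_i,s(X_i))=\mathbb E\big[r_{\theta_k^0}(X)\,W_k'\,\psi(X,S)\big]+o(1).$$

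*Proof.* Consider the reference law under which $a$ follows the prior and $X_i\sim P_{\theta_k^0}$ independently. By Lemma A.4, the true law of $(a,X_i)$ has relative density

$$\exp\{u_k(X_i)-\gamma/2+o_P(1)\}. \tag{8}$$

Its second moment is at most $\mathbb Ee^{2L|a_k|^2}\le C$.

Put $y_j=\Sigma_j^{-1}(X_i-\mu_j)$. Under the reference law, $y_j$ is independent of $a$ and $\mathbb Ey_jy_j^\top\preceq CI$. Lemma A.4 and (5) therefore give

$$\mathbb E(y_j\cdot\omega_j(a_j))^2\le C/d,\qquad \mathbb E\big|y_j^\top(\Sigma_{\theta_j}-\Sigma_j)y_j\big|\le C\sqrt d.$$

Under the true law, it follows that $y_j\cdot\omega_j(a_j)\to0$ in $L^1$. Also $\ell_j(X_i)\to1$ and $y_j^\top\Sigma_{\theta_j}y_j/d\to1$ in probability.

(a) The posterior factorizes over groups, and $a_j$ has density proportional to

$$\exp\Big\{n_j\,a\cdot\bar X_j-n_jA(\theta_j^0+a)-\frac d{2\gamma}a^\top\Sigma_ja\Big\}. \tag{9}$$

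Integrate by parts in direction $y_j$, using the finite-$N$ values of $\kappa_j$ and $\lambda_j$. For bounded Lipschitz $\phi$, with $u_j,s_j,\ell_j$ evaluated at $X_i$,

$$\mathbb E\big[\lambda_j\kappa_j\ell_j\,\phi'(u_j)-(u_j-\lambda_js_j)\phi(u_j)\,\big|\,\mathbf X\big]=\lambda_j\,\mathbb E\big[\phi(u_j)\,y_j\cdot\omega_j(a_j)\,\big|\,\mathbf X\big].$$

For a 1-Lipschitz test function, the normal Stein equation has a Lipschitz solution bounded by $2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). The distance to $\mathcal N(\lambda_js_j,\lambda_j\kappa_j\ell_j)$ is thus at most $2\,\mathbb E[|y_j\cdot\omega_j(a_j)|\mid\mathbf X]$. This tends to zero, and $\ell_j\to1$.

(b) Given $(a,X_i)$, the $s_j(X_i)$ are independent across $j$. Each is an i.i.d. sum, plus the contribution $d\,\ell_k(X_i)/n_k$ of observation $i$ when $j=k$. The conditional mean is $u_j(X_i)+\kappa_k1\{j=k\}+o_P(1)$, and the conditional variance is $\kappa_j+o_P(1)$. The Berry–Esseen theorem applies as in Lemma A.5.

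Under the reference law and given $X_i$, the $u_j(X_i)$ are independent $\mathcal N(0,\gamma\ell_j(X_i))$. The uniformly integrable factor (8) shifts coordinate $k$ by $\gamma$. So the conditional law of $s(X_i)$ is asymptotically that of $S$ with coordinate $k$ shifted by $\nu_k$. This shift has likelihood ratio $W_k'$. ∎

Now condition each $a_k$ on $|a_k|\le\delta$. This event has probability $1-o(1)$, and the groups remain independent. The joint law of the covariates and any fixed number of posterior draws changes by $o(1)$ in total variation. We may therefore compute limits of bounded functions of these variables under the Gaussian prior.

**The perturbation.** In the rest of this subsection, $p_{kz}$, $\sigma_z^2$, $m_z^0$ and $\tau^0$ refer to $(\theta^0,F^0)$. For regular functions $h_0,h_1$ and bounded $t$, define

$$F_z^{t,\theta}(dy\mid x)=\Big\{1+\frac{(2z-1)t}{\sqrt N}\,h_z(x,u(x))\,(y-m_z^0(x))\Big\}F_z^0(dy\mid x),$$

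where $u$ is formed from the tilts of arm $z$. This model belongs to $\mathcal M(\delta,H)$ if $2|t|\sup|h_z|\le H$ for both arms. It satisfies

$$\sqrt N(\tau-\tau^0)=t\alpha(\theta),\qquad \alpha(\theta)=\sum_z\int\sigma_z^2(x)h_z(x,u(x))\,dQ(x).$$

The function $\alpha$ is bounded and $C$-Lipschitz, so its prior variance tends to zero. Under the Gaussian prior, $u_k(x)\sim\mathcal N(0,\gamma\ell_k(x))$. Hence

$$\alpha(\theta)-\alpha_N\to0\text{ in }L^2,\qquad \alpha_N=\sum_z\mathbb E[\sigma_z^2(X)\,\mathcal Th_z(X,S)]. \tag{10}$$

Write $\varepsilon_i=Y_i-m^0_{Z_i}(X_i)$, $\sigma_i^2=\sigma_{Z_i}^2(X_i)$ and $f_i(\theta)=(2Z_i-1)h_{Z_i}(X_i,u(X_i))$. Let $\bar P_t$ be the law of the data averaged over the prior. Its likelihood ratio with respect to $\bar P_0$ is

$$\mathcal L_t=\int\prod_i\big(1+tf_i(\theta)\varepsilon_i/\sqrt N\big)\,\Pi(d\theta\mid\mathbf X),$$

where $\Pi(\cdot\mid\mathbf X)$ is the posterior.

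**Lower bound in Theorem 1.** The function $e^{-S_k-\nu_k/2}$ has mean one, and $\mathbb E[W_k'e^{-2S_k-\nu_k}]=e^{-\nu_k}<e^{-\kappa_k}$. By (7) in dimension one, there is $g_k\in C_c^\infty(\mathbb R)$ with

$$\mathbb Eg_k(u_k^*)=1,\qquad \mathbb E\big[W_k'\,(\mathcal Tg_k)(S_k)^2\big]\le e^{-\kappa_k}.$$

Fix $M>0$. In each arm take

$$h(x,u)=\beta(x)\prod_kg_k(u_k),\qquad \beta=\min\Big\{M,\ 1\Big/\sum_kp_ke^{-\kappa_k}\Big\}.$$

Then $\alpha_N=\sum_zQ[\sigma_z^2\beta_z]\ge V^{\rm meta}-C/M-o(1)$, with $C$ independent of $M$.

Let $\chi_k^2$ be the chi-square divergence between the laws of $\mathcal D^{(k)}$ under $\bar P_t$ and $\bar P_0$. Let $\theta,\theta'$ be independent draws from the posterior given the covariates $\mathbf X^{(k)}$ of site $k$ alone. For $|t|\le1$,

$$1+\chi_k^2=\mathbb E\prod_{i\in\mathcal D^{(k)}}\Big(1+\frac{t^2}N\sigma_i^2f_i(\theta)f_i(\theta')\Big)\le1+\frac{t^2}N\sum_{i\in\mathcal D^{(k)}}\mathbb E\big[\sigma_i^2\,\mathbb E(f_i\mid\mathbf X^{(k)})^2\big]+C_ht^4.$$

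Under this posterior, the tilts of the other sites follow their prior, so each factor $g_j$ with $j\ne k$ averages to $1+o_P(1)$. The tilts of site $k$ follow (9). Lemma A.6 then gives

$$\sum_k\chi_k^2\le t^2\sum_zQ\Big[\sigma_z^2\beta_z^2\sum_kp_{kz}e^{-\kappa_{kz}}\Big]+C_ht^4+o(1)\le t^2\alpha_N+C_ht^4+o(1).$$

Fix $t>0$ small enough that the perturbed models belong to $\mathcal M(\delta,H)$. Under $\bar P_0$ the sites are independent and $\tau=\tau^0$. Thus $N\sum_k\operatorname{Var}_{\bar P_0}G_k\le\mathcal R_N(\hat\tau;\delta,H)$. The bias condition, (10) and Cauchy–Schwarz give

$$t\alpha_N+o(1)=\sqrt N\sum_k(\mathbb E_{\bar P_t}-\mathbb E_{\bar P_0})G_k\le\Big(\mathcal R_N\sum_k\chi_k^2\Big)^{1/2}.$$

Hence $\mathcal R_N\ge\alpha_N-C_ht^2-o(1)$. Let $N\to\infty$, then $t\to0$, then $M\to\infty$. ∎

**Lower bound in Theorem 2.** Start with arbitrary regular $h_0,h_1$. Let $\theta,\theta'$ be independent draws from $\Pi(\cdot\mid\mathbf X)$, and put

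$$\bar f_i=\mathbb E(f_i\mid\mathbf X),\qquad \Omega=\frac1N\sum_i\sigma_i^2f_i(\theta)f_i(\theta'),\qquad \hat I=\mathbb E(\Omega\mid\mathbf X)=\frac1N\sum_i\sigma_i^2\bar f_i^2.$$

The posterior (9) is $(L\gamma/d)$-log-concave. The gradient of $\Omega$ in $a_j$ has the form $N^{-1}\sum_ib_i(X_i-\mu_j)$ with bounded scalars $b_i$. Its squared norm is at most $C/N$ times the squared operator norm of the matrix with rows $X_i-\mu_j$. Given the tilts, these rows are independent and sub-Gaussian with means of norm $O_P(1)$. The squared operator norm is therefore $O_P(N+d)$ (Vershynin, 2018, Theorem 4.6.1). The Poincaré inequality and boundedness of $\Omega$ give $\mathbb E(\Omega-\hat I)^2\to0$.

Define a law $\tilde P_t$ by the likelihood ratio $\tilde{\mathcal L}_t=\prod_i(1+t\bar f_i\varepsilon_i/\sqrt N)$ with respect to $\bar P_0$. Integrating out the outcomes gives

$$\mathbb E_{\bar P_0}(\mathcal L_t-\tilde{\mathcal L}_t)^2=\mathbb E\big[e^{t^2\Omega}-2e^{t^2\mathbb E(\Omega\mid\theta,\mathbf X)}+e^{t^2\hat I}\big]+O(1/N)\to0,$$

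uniformly for $|t|\le t_0$. So $\bar P_t$ and $\tilde P_t$ are within $o(1)$ in total variation.

The family $\tilde P_t$ has Fisher information at most $(1+o(1))\mathbb E\hat I$. By Lemma A.6, $\mathbb E\hat I=I_N+o(1)$, where

$$I_N=\sum_z\mathbb E\big[\sigma_z^2(X)\,D_z\,\mathcal Th_z(X,S)^2\big],\qquad D_z=\sum_kp_{kz}(X)W'_{kz}.$$

Give $t$ the cosine-squared prior on $[-t_0,t_0]$, whose Fisher information is less than $10/t_0^2$. Clip $\sqrt N(\hat\tau-\tau^0)$ to a fixed interval containing every $t\alpha(\theta)$. This reduces the loss and makes it bounded. We may then replace $\alpha(\theta)$ by $\alpha_N$ and $\bar P_t$ by $\tilde P_t$ at a cost of $o(1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $t$ below by the inverse of the sum of the average and prior Fisher informations. For $H\ge2t_0\max_z\sup|h_z|$, it gives

$$\inf_{\hat\tau}\mathcal R_N\ge\frac{\alpha_N^2}{I_N+10/t_0^2}-o(1)\ge2\alpha_N-I_N-\frac{10}{t_0^2}-o(1). \tag{11}$$

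Completing the square,

$$2\alpha_N-I_N=\sum_z\mathbb E\frac{\sigma_z^2}{D_z}-\sum_z\mathbb E\Big[\sigma_z^2D_z\Big(\mathcal Th_z-\frac1{D_z}\Big)^2\Big]. \tag{12}$$

Each $W'_{kz}$ is distributed as the limiting $W_{kz}$ times an independent mean-one factor. By Jensen's inequality, the first sum is at least $V^{\rm clb}-o(1)$.

It remains to make the second sum small with $h_z$ regular. Fix $\epsilon>0$ and one arm. All positive and negative moments of $p_k(X)$ are bounded. Hence there is a compact set $\mathcal C\subset(0,\infty)^K$, independent of $N$, such that

$$\mathbb E\big[D^{-1};\ (p_k(X))_k\notin\mathcal C\big]<\epsilon.$$

Set $h(x,\cdot)=0$ when $(p_k(x))_k\notin\mathcal C$.

For each $w\in\mathcal C$, put $D_w=\sum_kw_kW_k'$. By (7) and Cauchy–Schwarz, some $h^w\in C_c^\infty$ satisfies $\mathbb E[D_w(\mathcal Th^w-1/D_w)^2]<\epsilon$. By continuity, the same function works in a neighborhood of $w$. Choose a finite subcover of $\mathcal C$, and select $h(x,\cdot)$ from the resulting finite list according to $(p_k(x))_k$.

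This $h$ is regular, and the second sum in (12) is at most $4\epsilon$. In (11), let $N\to\infty$, then $H\to\infty$, then $t_0\to\infty$ and $\epsilon\to0$. ∎

### A.3 Proof of Theorem 3 and the upper bounds in Theorems 1 and 2

Work in one arm, and write $\mathbb P_Ng=N^{-1}\sum_{i:Z_i=z}g(X_i)$. Let $\mathcal G$ be generated by the group means and the outcome models. The function $g$ may depend on $\mathcal G$. With $\rho_k$ as in Lemma A.2,

$$\mathbb E(\mathbb P_Ng\mid\mathcal G)=\sum_k\pi_kQ[r_{\hat\theta_k}\rho_kg].$$

By Lemma A.2 and Cauchy–Schwarz, this differs from $Q[\hat pg]$ by at most $CN^{-1/2}Q[\hat pg^2]^{1/2}$. By Lemmas A.2 and A.3, the conditional variance is at most $CN^{-1}Q[\hat pg^4]^{1/2}$. Since $Q\hat p\le1$,

$$\mathbb E\big[(\mathbb P_Ng-Q[\hat pg])^2\,\big|\,\mathcal G\big]\le CN^{-1}Q[\hat pg^4]^{1/2}. \tag{13}$$

Put $\Delta=m-\hat m$ and $\varepsilon_i=Y_i-m(X_i)$. The estimation error in this arm is $E_1+E_2$, where

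$$E_1=\frac1N\sum_{i:Z_i=z}\frac{\varepsilon_i}{\hat p(X_i)},\qquad E_2=\mathbb P_N[\Delta/\hat p]-Q\Delta.$$

By (13), (6) and $|\Delta|\le2$,

$$N\,\mathbb EE_2^2\le C\big(\mathbb E\,Q[\Delta^4\hat p^{-3}]\big)^{1/2}\le C(\mathbb E\,Q\Delta^2)^{1/4}. \tag{14}$$

Given the covariates, $\sqrt NE_1$ is a sum of independent centered variables with total variance $\mathbb P_N[\sigma^2/\hat p^2]$. By (13) and Lemma A.5, this differs from the arm's term in $V_N^{\rm clb}$ by $o(1)$ in $L^2$. The terms $E_1$ of the two arms are independent. Together with (14), this proves both claims about the mean squared error.

The sum of the conditional fourth moments is at most $16N^{-1}\mathbb P_N\hat p^{-4}=O_P(1/N)$. Lyapunov's theorem gives the normal limit with variance $V_N^{\rm clb}$. The same bound gives

$$\frac1N\sum_{i:Z_i=z}\frac{\varepsilon_i^2}{\hat p(X_i)^2}=\mathbb P_N[\sigma^2/\hat p^2]+o_P(1).$$

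Replacing $\varepsilon_i$ by $\varepsilon_i+\Delta(X_i)$ changes the left side by at most $C\,\mathbb P_N[|\Delta|/\hat p^2]$, which is $o_P(1)$ by (13) and (6). So $\hat V$ is consistent, and Theorem 3 follows.

For the upper bound in Theorem 2, take $\hat m_z=m_z^0$. On $\mathcal M(\delta,H)$, both $m_z$ and $\sigma_z^2$ are uniformly within $O(H/\sqrt N)$ of their base values. The gradient bound in Lemma A.5, applied with the factors $W_k$ included, shows that $V_N^{\rm clb}$ is $C$-Lipschitz in bounded $\theta$. Theorem 3 gives the claim.

For the upper bound in Theorem 1, take functions $\eta_{kz}\propto\pi_{kz}r_{\theta^0_{kz}}e^{-\kappa_{kz}}$ that sum to one over $k$. Each site applies the single-site estimator of Theorem 3 to the outcome $\eta_{kz}(X)Y$, with outcome model $\eta_{kz}m_z^0$. The sum of these estimates is additive, and its bias is $o(N^{-1/2})$ by (14). Its variance, multiplied by $N$, is

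$$\sum_{k,z}Q\Big[\frac{\eta_{kz}^2\sigma_z^2e^{\kappa_{kz}}}{\pi_{kz}r_{\theta_{kz}}}\Big]+o(1)\le V^{\rm meta}+C\delta+o(1).\qquad∎$$

### A.4 Proof of Theorem 4

Since $\sum_k\pi_{kz}c_{kz}=qp_z^c$, the conditional mean of $\hat\tau_c$ given the group means is $\tau$. Lemma A.3 gives

$$N\operatorname{Var}\hat\tau_c\le(1+o(1))\sum_z\mathbb E\,Q\Big[\frac{\sigma_z^2+m_z^2}{p_z^c}\Big]\le(1+o(1))\sum_z\mathbb E\,Q[1/p_z^c].$$

The ratio $p^c/\hat p$ is a convex combination of the $\rho_k$. Hence

$$|1/p^c-1/\hat p|\le\hat p^{-1}\max_k|\rho_k^{-1}-1|.$$

By Lemma A.2, (6) and Hölder's inequality, the expected $Q$-integral of this difference tends to zero. Lemma A.5 then gives the upper bound $V_N^*+o(1)$.

For the lower bound, let $\theta^*$ maximize the expression defining $V_N^*$. Take $\delta<\min(1,R)$ and $\theta^0=(1-\delta/R)\theta^*$, and let each $F_z^0(\cdot\mid x)$ be uniform on $\{-1,1\}$. Then $\mathcal M(\delta,H)$ lies in the parameter space. Theorem 2, applied along subsequences, and Lipschitz continuity in $\theta$ give the lower bound $V_N^*-C\delta-o(1)$. Let $\delta\to0$. ∎

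### A.5 Proof of Proposition 1

Condition on the group means, which are $O_P(1)$ in norm. Let $\hat Q$ be the empirical census distribution. For one group, put $\hat r=r_{\hat\theta}$ and $\zeta(x)=(1,x-\bar X)$. The census fit is $\hat re^{w\cdot\zeta}$, where $w=(w_0,\dots,w_d)$ minimizes the convex function

$$\Psi(w)=\hat Q[\hat re^{w\cdot\zeta}]-w_0.$$

We have $\nabla\Psi(0)=(\hat Q-Q)[\hat r\zeta]$, whose norm is $O_P(\sqrt{d/N_t})$. For $|w|\le1$ and $c\le1$,

$$\Psi(w)-\Psi(0)-w\cdot\nabla\Psi(0)\ge\tfrac13c^3|w|^2\,\hat Q\{\hat r\ge c,\ |w\cdot\zeta|\ge c|w|\}.$$

Under $Q$, the variable $w\cdot\zeta$ has second moment of order $|w|^2$ and fourth moment $O(|w|^4)$. Also $Q\{\hat r<c\}\le c\,Q\hat r^{-1}$. For small $c$, the Paley–Zygmund inequality therefore bounds the $Q$-probability of the displayed event away from zero, uniformly in $w$.

These events have VC dimension $O(d)$, so their $\hat Q$- and $Q$-probabilities differ uniformly by $O_P(\sqrt{d/N_t})$ (Vershynin, 2018, Theorem 8.3.23). By convexity, the minimizer exists with probability tending to one and satisfies $|w|=O_P(\sqrt{d/N_t})=O_P(N^{-1/2})$.

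It follows that the difference $g$ between the census weights and $1/\hat p$ has $L^j(Q)$ norm $O_P(N^{-1/2})$ for every $j$. In each arm, the two estimators differ by

$$(\hat Q-Q)\hat m+\frac1N\sum_{i:Z_i=z}g(X_i)\varepsilon_i+\mathbb P_N[g\Delta].$$

The first term is $O_P(1/N)$. Given $\mathcal G$ and the census, each $X_i$ has density $\hat r\rho$ with respect to $Q$, and every $L^j(Q)$ norm of this density is $O_P(1)$. A variance bound makes the second term $O_P(1/N)$. Hölder's inequality makes the third $O_P(\|g\|_{L^4(Q)}\|\Delta\|_{L^2(Q)})=o_P(N^{-1/2})$. ∎

### A.6 Proof of Proposition 2

(a) Fix $x$ and an arm, and put $\bar W=\sum_kw_kW_k$. Since $\mathbb E\bar W=1$,

$$\mathbb E\bar W^{-1}-1=\mathbb E\frac{(\bar W-1)^2}{\bar W}\le\|\bar W-1\|_4^2\,\|\bar W^{-1}\|_2.$$

Expanding the fourth moment gives $\|\bar W-1\|_4^2\le C\sum_kw_k^2$. Jensen's inequality gives $\mathbb E\bar W^{-2}\le\max_ke^{3\kappa_k}$.

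(b) Let $\bar W$ be the average of $K$ independent mean-one lognormals $W_k$ with log-variance $2a\log K$. Since $\mathbb E\bar W^{-2}\le K^{6a}$, events of probability at most $e^{-K^c}$ contribute $o(1)$ to $\mathbb E\bar W^{-1}$.

For $a<1$, choose $b\in(a,1)$. A Gaussian change of measure gives $\mathbb E[W_1;W_1>K^b]\to0$. Chernoff's bound for the variables $\min(W_k,K^b)$ then gives $\mathbb P(\bar W<1-\epsilon)\le\exp(-c_\epsilon K^{1-b})$. Together with $\mathbb E\bar W^{-1}\ge1$, this proves convergence to one.

For $a>1$, we have $\max_k\xi_k\ge(1-\epsilon)\sqrt{2\log K}$ outside an event of probability at most $e^{-K^c}$. When this holds, $\bar W\ge K^{-(\sqrt a-1)^2-2\epsilon\sqrt a}$, which gives the upper bound.

For the lower bound, put $s=1/\sqrt a<1$. Subadditivity gives

$$\mathbb E\bar W^s\le K^{1-s}\,\mathbb EW_1^s=K^{-s(\sqrt a-1)^2}.$$

By Jensen's inequality, $\mathbb E\bar W^{-1}\ge(\mathbb E\bar W^s)^{-1/s}\ge K^{(\sqrt a-1)^2}$. ∎
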